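# Minimax and Adaptive Estimation of Covariance Operators on an Arbitrary Finite Metric Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

When random variables are attached to locations, their covariances usually weaken with distance. Optimal rates for estimating such covariance operators are known when the locations form a lattice of fixed dimension. Networks, trees and irregular spatial designs fall outside that theory.

This paper determines the minimax risk under the operator norm for every finite metric space, every decay function and every sample size. For Gaussian data the upper and lower bounds differ by an absolute constant. The rate is the value of an explicit variational problem. It reduces to a balance between bias and ball volume when the decay is polynomial or the space is homogeneous or doubling, but not in general. On a binary tree with exponential decay the rate is polynomially faster than that balance suggests, and it has a phase transition with the critical rate $n^{-2/3}(\log n)^{4/3}$. On every connected graph, a single estimator attains the optimal rate for all decay functions at once.

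**Keywords:** Adaptive estimation, chaining, covariance operator, metric space, minimax risk, operator norm, phase transition.

**AMS Subject Classification:** Primary 62H12; secondary 62C20, 60B20.

## 1 Introduction

Measurements are often made at the nodes of a network, along a phylogeny, or at scattered monitoring sites. Distant measurements tend to be nearly uncorrelated, and this makes covariance estimation possible when the variables far outnumber the observations. On a lattice one exploits the decay by cutting the sites into blocks, each with a bounded number of neighbors. A tree or an expander has no such partition. As we shall see, this affects the optimal rate as well as the method.

Let $(\mathcal T,D)$ be a metric space with $p\ge2$ points, and let $a:(0,\infty)\to[0,\infty)$ be nonincreasing. For $i\in\mathcal T$ put
$$V_i(a)=\Big\{v\in\mathbb R^{\mathcal T}:\ v_i=0,\ \sum_{j:D(i,j)\ge r}|v_j|\le a(r)\ \text{ for all }r>0\Big\}.$$
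The parameter space is
$$\mathcal F(a)=\{\Sigma:\ 0\preceq\Sigma\preceq I,\ \text{the off-diagonal part of each row } i\text{ lies in }V_i(a)\}.\tag{1}$$
A general bound $\|\Sigma\|\le M_0$ is handled by rescaling.

We observe independent copies $X_1,\dots,X_n$ of a centered vector $X$ with covariance $\Sigma$. For a fixed $\tau\ge4$ we assume
$$\mathbb E\exp\{X^{\mathsf T}MX-\operatorname{tr}(M\Sigma)\}\le\exp(\tau^2\|M\|_{\rm F}^2)\quad\text{for all symmetric }M\text{ with }\|M\|\le1/\tau.\tag{2}$$
Gaussian vectors with $\Sigma\preceq I$ satisfy (2) with $\tau=4$. For a suitable $\tau$, so does $\Sigma^{1/2}Y$ when $Y$ has independent standardized subgaussian coordinates (Rudelson and Vershynin, 2013). Let $\mathcal P(a)$ be the set of laws satisfying (2) with $\Sigma\in\mathcal F(a)$, and let
$$\mathcal M_n(a)=\inf_{\tilde\Sigma}\sup_{\mathcal P(a)}\mathbb E\|\tilde\Sigma-\Sigma\|^2 .$$

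Cai and Yuan (2016, Theorem 1) found the minimax rate over (1) for lattices of fixed dimension with polynomial or exponential decay. They closed by raising the problem for general metric spaces, and anticipated an answer under regularity conditions in terms of
$$N(r)=\max_i\operatorname{card}\{j:D(i,j)\le r\}.$$
We solve the problem with no condition on $D$ or $a$.

Let $A$ be a $p\times p$ matrix with columns $A_j$, and let $\pi\in(0,1]^{\mathcal T}$. Call $(A,\pi)$ *admissible* if for all $i,j$,
$$A_j\in V_j(a),\qquad(\pi_lA_{il})_{l\in\mathcal T}\in V_i(a),\qquad n\|A_j\|^2\le\log(e/\pi_j).$$
Define
$$\Lambda_n(a)=\sup\big\{\|A\operatorname{diag}(\sqrt\pi)\|:\ (A,\pi)\text{ admissible}\big\}.\tag{3}$$
One may think of column $j$ as present with probability $\pi_j$. The rows then obey the decay condition on average, and each column is, up to a constant factor, too weak to be detected at its prior odds.

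**Theorem 1.** *There are absolute constants $c,C>0$ such that for every finite metric space, every nonincreasing $a$ and every $n\ge1$,*
$$c\min\Big\{1,\ \Lambda_n^2(a)+\frac{\log p}n\Big\}\le\mathcal M_n(a)\le C\tau^4\min\Big\{1,\ \Lambda_n^2(a)+\frac{\log p}n\Big\}.$$
*The lower bound already holds for Gaussian data.*

In many cases $\Lambda_n^2(a)$ can be replaced by the *volume rate*
$$\Psi_n(a)=\sup_{r>0}\min\{a^2(r),\,N(r)/n\}.\tag{4}$$
This is so for polynomial decay on every metric space, and for every decay on vertex-transitive graphs and on doubling spaces. On doubling spaces we also cover all subgaussian laws, so the rates of Cai and Yuan (2016) are recovered in full.

The volume rate can, however, be wrong by a power of $n$. Take the complete binary tree of depth $h\ge\log_2n$ and $a(r)=2^{-\beta r}$. Then $\Psi_n(a)\asymp n^{-2\beta/(1+2\beta)}$, whereas
$$\mathcal M_n(a)\asymp\min\Big\{1,\ \varphi_n+\frac hn\Big\},\qquad
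\varphi_n=\begin{cases}n^{-4\beta/(1+4\beta)},&\beta<1/2,\\ n^{-2/3}(\log n)^{4/3},&\beta=1/2,\\ n^{-(1+2\beta)/(2+2\beta)},&\beta>1/2.\end{cases}\tag{5}$$

We also treat the case where $a$ is unknown. On every connected graph, adaptation to all decay functions costs only a constant factor.

The study of bandable covariance matrices goes back to Bickel and Levina (2008). Cai, Zhang and Zhou (2010) obtained the optimal rate on the line. Adaptive procedures appear in Cai and Yuan (2012) and in the recent preprint [1]. Apart from Cai and Yuan (2016), the closest results are those of Al-Ghattas, Chen, Sanz-Alonso and Waniorek (2024), for general decay sequences on $[0,1]^d$, and of Sun, Chen and Qiu (2026), for anisotropic decay on lattices. Both keep $d$ fixed and use its product geometry.

The masked estimators of Levina and Vershynin (2012) and Chen, Gittens and Tropp (2012) apply on any space. With a distance cutoff as the mask, their bounds give (4) up to logarithmic factors. The absence of a multiplicative logarithm in Theorem 1 parallels the norm bound of Bandeira and van Handel (2016) for random matrices with independent entries. Our estimator is nonlinear, and we use chaining in place of their moment method.

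Section 2 proves Theorem 1, and Section 3 constructs the adaptive estimator. Section 4 evaluates the rate in examples. Section 5 comments on the scope of the results, and Section 6 contains the remaining proofs.

## 2 Optimal Rates of Convergence

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the Euclidean and Frobenius inner products. Put $S=n^{-1}\sum_kX_kX_k^{\mathsf T}$. Outside Section 4, $c$ and $C$ are absolute constants that may change between occurrences.

Given $\varepsilon>0$, the *shell* of a pair $i\ne j$ is
$$m(i,j)=\lceil\log_2\{a(D(i,j))/\varepsilon\}\rceil\in\mathbb Z\cup\{-\infty\}.\tag{6}$$
Admissibility is preserved if entries of $A$ are set to zero or replaced by their absolute values. We also use the following elementary facts.

**Lemma 1.** *Let $(A,\pi)$ be admissible and $M=A\operatorname{diag}(\sqrt\pi)$.*

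*(a) If $v\in V_i(a)$, then $\sum_{j:m(i,j)\le m}|v_j|\le\varepsilon2^m$ for all $m$. Conversely, if $v_i=0$ and $\sum_{j:m(i,j)=m}|v_j|\le\varepsilon2^m$ for all $m\ge-\infty$, then $v/4\in V_i(a)$.*

*(b) If $A$ is supported on pairs at distance at least $r$, then $\|M\|\le a(r)$.*

*(c) If each row of $A$ has at most $N$ nonzero entries, then $\|M\|^2\le(N/n)\max_{j:A_j\ne0}\pi_j\log(e/\pi_j)\le N/n$.*

*(d) $\Lambda_n$ is monotone in $a$, and $\Lambda_n(a\vee a')\le\Lambda_n(a)+\Lambda_n(a')$.*

### 2.1 Minimax Lower Bounds

**Theorem 2.** *If $X_1,\dots,X_n$ are independent $\mathcal N(0,\Sigma)$, then*
$$\inf_{\tilde\Sigma}\sup_{\Sigma\in\mathcal F(a)}\mathbb E\|\tilde\Sigma-\Sigma\|^2\ge c\min\{1,\ \Lambda_n^2(a)+n^{-1}\log p\}.$$

The proof combines columnwise perturbations, as in Cai, Zhang and Zhou (2010), with a sparse product prior, as in Donoho and Johnstone (1994). The row sums under this prior need not concentrate, so we enforce the constraints by a Lipschitz truncation. We need a two-point bound with unequal weights.

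**Lemma 2.** *Let $0<\pi\le1$, and suppose the Kullback–Leibler divergence satisfies $\mathcal K(P_1|P_0)\le\frac12\log(e/\pi)$. Then for every statistic $\phi$ and real number $b$,*
$$(1-\pi/2)\,\mathbb E_0\phi^2+(\pi/2)\,\mathbb E_1(\phi-b)^2\ge\pi b^2/100.$$

*Proof of Theorem 2.* Let $\delta^2=c\min\{1,n^{-1}\log p\}$. The matrices $I/2$ and $I/2+\delta e_ie_i^{\mathsf T}$ lie in $\mathcal F(a)$ and are $\delta$-separated. The divergence of each sample law from the first is at most $n\delta^2$. Fano's lemma (Tsybakov, 2009, Theorem 2.5) gives the lower bound $c\delta^2$. We may therefore assume $\Lambda_n^2(a)\ge1000\log(ep)/n$.

*Reduction to a rectangular matrix.* Take a nonnegative admissible pair whose value in (3) is at least $\Lambda_n(a)/2$. Deleting the columns with $\pi_j<1/p$ changes $A\operatorname{diag}(\sqrt\pi)$ by at most $\{\log(ep)/n\}^{1/2}$ in Frobenius norm. If $\mathcal T$ is split at random into a row set and a column set, each off-diagonal entry survives with probability $1/4$. By Jensen's inequality, we can therefore restrict $A$ to $\mathcal I\times\mathcal J$, with $\mathcal I$ and $\mathcal J$ disjoint, so that
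$$\lambda:=\|A\operatorname{diag}(\sqrt\pi)\|\ge\Lambda_n(a)/10,\qquad\|A_j\|^2\le\log(ep)/n\le\lambda^2/2.$$

Let $x\ge0$ be a leading unit eigenvector of $A\operatorname{diag}(\pi)A^{\mathsf T}$. It is supported on $\mathcal I$. Put $y_j=\langle A_j,x\rangle/\lambda$ and remove from $\mathcal J$ the indices with $y_j=0$. Then
$$\sum_j\pi_jA_{ij}y_j=\lambda x_i,\qquad\sum_j\pi_jy_j^2=1.\tag{7}$$

*The prior.* Order $\mathcal J$ so that $y_j$ is nondecreasing, and use (6) with $\varepsilon=1$. For $\xi\in\{0,1\}^{\mathcal J}$ and $m=m(i,j)$, define
$$B'_{ij}=\min\Big\{\xi_jA_{ij},\ \Big(5\cdot2^m-\sum_{l<j:\,m(i,l)=m}\xi_lA_{il}\Big)_+\Big\},$$
$$B''_{ij}=\min\Big\{\xi_jA_{ij},\ y_j^{-1}\Big(5\lambda x_i-\sum_{l<j}\xi_lA_{il}y_l\Big)_+\Big\}.$$
Let $B=B(\xi)$ be their entrywise minimum.

The columns of $B$ lie in $V_j(a)$, and by Lemma 1(a) its rows lie in $20V_i(a)$. Also $\sum_jB_{ij}y_j\le5\lambda x_i$ and $\sum_iB_{ij}x_i\le\lambda y_j$, so Schur's test gives $\|B\|\le\sqrt5\lambda$. For $\gamma=c_0/\max(1,\lambda)$ with $c_0\le1/20$, it follows that
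$$\Sigma_\xi=I/2+\gamma(B+B^{\mathsf T})$$
belongs to $\mathcal F(a)$ and has spectrum in $[1/4,3/4]$. Let the $\xi_j$ be independent Bernoulli$(\pi_j/2)$ variables.

*Effect of one coordinate.* Switch $\xi_j$ from 0 to 1. In row $i$ of $B''$, the earlier entries are unchanged, entry $j$ rises by at most $A_{ij}$, and the later entries can only fall. The sum
$$\sum_lB''_{il}y_l=\min\Big\{5\lambda x_i,\sum_l\xi_lA_{il}y_l\Big\}$$
does not fall. Since $y_l\ge y_j$ for $l>j$, the later entries fall by at most $A_{ij}$ in total. The same reasoning applies to $B'$.

Thus row $i$ of $B$ changes by at most $4A_{ij}$ in $\ell_1$, and $B$ changes by at most $4\|A_j\|$ in Frobenius norm. The divergence between the two sample laws is at most $Cn\gamma^2\|A_j\|^2$. This is at most $\frac12\log(e/\pi_j)$ when $c_0$ is small.

*Loss due to truncation.* Call an entry light if $A_{ij}y_j\le\lambda x_i$. The other entries contribute at most $\|A_j\|^2y_j/\lambda\le\lambda y_j/2$ to $\langle A_j,x\rangle=\lambda y_j$.

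The two sums over $l<j$ in the definition of $B_{ij}$ are independent of $\xi_j$. By Lemma 1(a) and (7), their means are at most $2^m/2$ and $\lambda x_i/2$. Moreover $A_{ij}\le2^m$. By Markov's inequality, given $\xi_j=1$, a light entry satisfies $B_{ij}=A_{ij}$ with probability at least $1/2$. Hence
$$\mathbb E(\langle B_j,x\rangle\mid\xi_j=1)\ge\lambda y_j/4.$$

For $j\in\mathcal J$ we have $(\Sigma_\xi x)_j=\gamma\langle B_j,x\rangle$, which vanishes when $\xi_j=0$. Apply Lemma 2 conditionally on $(\xi_l)_{l\ne j}$ and sum over $j$. The Bayes risk of any $\tilde\Sigma$ is at least
$$\mathbb E\|(\tilde\Sigma-\Sigma_\xi)x\|^2\ge\frac{\gamma^2}{100}\sum_j\pi_j\frac{\lambda^2y_j^2}{16}=\frac{\gamma^2\lambda^2}{1600}\ge c\min\{1,\Lambda_n^2(a)\}.\qquad\blacksquare$$

### 2.2 Upper Bounds

We estimate a finite collection of linear functionals of $\Sigma$, and then choose a member of $\mathcal F(a)$ that agrees with all the estimates.

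#### 2.2.1 A multiscale family of functionals

Let $C_0$ be a large absolute constant. Call $K$ *suitable for $a$* if it is a power of 4 and
$$K\ge C_0\{n\Lambda_n^2(a)+\log(ep)\}.$$
Given such a $K$, take $\varepsilon=\sqrt{K/n}$ in (6). Let $G$ be the graph on $\mathcal T$ whose edges are the pairs with $m(i,j)\ge1$. The *pattern* of $(a,K)$ is the function $m(\cdot,\cdot)$ clipped to the interval $[0,\log_2(2K)]$.

Let $t_0$ be the largest power of 2 not exceeding $1/(2\sqrt p)$, and let $\mathcal D=\{1,1/2,\dots,t_0\}$. Denote by $\mathcal X$ the set of vectors of norm at most one with all entries in $\pm\mathcal D$. If $u$ is a unit vector, rounding each $|u_i|/4$ up into $\mathcal D$ gives a member of $\mathcal X$. Thus $u/4\in\operatorname{conv}\mathcal X$, and every matrix satisfies
$$\|M\|\le16\max_{x,y\in\mathcal X}|x^{\mathsf T}My|.\tag{8}$$

A *level* is a number $w=t^2/K$ with $t\in\mathcal D$. Note that $\sum_ww\le4/(3K)$. For a set $H$ of ordered pairs, $\Delta_H$ denotes the matrix $\Delta$ with the entries outside $H$ set to zero. The following result is the main step of the paper.

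**Proposition 1.** *Let $K$ be suitable for $a$. There are a set $H$ containing exactly one orientation of each edge of $G$, finite families of matrices $\mathcal Q_w$, and numbers $\ell_w(Q)\ge0$ with $\sum_{Q\in\mathcal Q_w}e^{-\ell_w(Q)}\le1$, all determined by $K$ and the pattern, with the following property.*

*For any $x,y\in\mathcal X$ there exist $x',y'$ in the unit ball and $Q_w\in\mathcal Q_w$ such that $\|x-x'\|+\|y-y'\|\le1/32$,*
$$\sum_w\frac{\|Q_w\|_{\rm F}^2}w\le8K,\qquad\sum_ww\,\ell_w(Q_w)\le C,\tag{9}$$
*and, whenever $\Delta$ is the difference of two members of $\mathcal F(a)$,*
$$\Big|x'^{\mathsf T}\Delta_Hy'-\sum_w\langle Q_w,\Delta\rangle\Big|\le4\varepsilon.\tag{10}$$

Each functional is estimated as follows.

**Lemma 3.** *Let $Q$ be a matrix and $u>0$. Obtain $Q^{[u]}$ from $(Q+Q^{\mathsf T})/2$ by setting to zero the eigenvalues of modulus greater than $nu/\tau$. If (2) holds and $\|\Sigma\|\le1$, then for $s\ge0$,*
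$$\mathbb P\Big\{|\langle Q^{[u]},S\rangle-\langle Q,\Sigma\rangle|>\frac{2\tau^2\|Q\|_{\rm F}^2}{nu}+us\Big\}\le2e^{-s}.$$

#### 2.2.2 The estimator

For each suitable $K\le n$, form one *test* for every level $w$ and every $Q\in\mathcal Q_w$. Add the tests $Q=e_ie_i^{\mathsf T}$ at level $w=1/K$, with $\ell_w(Q)=\log p$. To each test attach
$$u=\varepsilon w,\qquad\bar\ell=\ell_w(Q)+\log\frac1{Kw}+2K.$$
The sum of $e^{-\bar\ell}$ over all tests is at most one. This would remain true with as many as $e^K$ patterns for each $K$. Define
$$Z(\Sigma')=\max_{\rm tests}\Big(\frac{|\langle Q^{[u]},S\rangle-\langle Q,\Sigma'\rangle|}u-\frac{2\tau^2\|Q\|_{\rm F}^2}{nu^2}-\bar\ell\Big)_+,\tag{11}$$
with $Z=0$ if there are no tests. By Lemma 3 and the union bound, the true covariance satisfies $\mathbb EZ(\Sigma)\le2$.

**Theorem 3.** *Let $\hat\Sigma$ minimize $Z$ over $\mathcal F(a)$. Then*
$$\sup_{\mathcal P(a)}\mathbb E\|\hat\Sigma-\Sigma\|^2\le C\tau^4\min\{1,\ \Lambda_n^2(a)+n^{-1}\log p\}.$$

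*Proof.* We show that any $\Sigma',\Sigma''\in\mathcal F(a)$ satisfy
$$\|\Sigma'-\Sigma''\|^2\le C\tau^4\Big\{\Lambda_n^2(a)+\frac{\log p+Z(\Sigma')+Z(\Sigma'')}n\Big\}.\tag{12}$$
Let $K$ be the smallest suitable number with $K\ge Z(\Sigma')+Z(\Sigma'')$, and let $\Delta=\Sigma'-\Sigma''$. It suffices to prove $\|\Delta\|\le C\tau^2\varepsilon$. This is trivial if $K>n$, because $\|\Delta\|\le1$.

If $K\le n$, every test belonging to $K$ gives
$$|\langle Q,\Delta\rangle|\le4\tau^2\varepsilon\frac{\|Q\|_{\rm F}^2}{Kw}+\varepsilon w(2\bar\ell+K).\tag{13}$$
In particular, the diagonal entries of $\Delta$ are at most $C\tau^2\varepsilon$ in modulus. By Lemma 1(a), the off-diagonal part of $\Delta$ outside $G$ has absolute row sums at most $2\varepsilon$, and hence norm at most $2\varepsilon$.

What remains is $\Delta_H+\Delta_H^{\mathsf T}$. For $x,y\in\mathcal X$, sum (13) over the matrices $Q_w$ of Proposition 1. By (9) and (10),
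$$|x^{\mathsf T}\Delta_Hy|\le C\tau^2\varepsilon+\|\Delta_H\|/32.$$
Now (8) gives $\|\Delta_H\|\le C\tau^2\varepsilon$, which proves (12).

The theorem follows from $Z(\hat\Sigma)\le Z(\Sigma)$, $\mathbb EZ(\Sigma)\le2$ and $\|\hat\Sigma-\Sigma\|\le1$. ∎

Theorems 2 and 3 together give Theorem 1.

## 3 Adaptive Estimation

The tests above depend on $a$ only through its patterns. There are few enough patterns that all of them can be included.

### 3.1 A Penalized Estimator

Put $L=\log(ep)$ if $D$ is the shortest-path distance of a connected unweighted graph, and $L=\log(ep)\log\log(e^ep)$ otherwise. For each power $K$ of 4 in $[C_0L,n]$, include the tests for every pattern that arises from a decay function for which $K$ is suitable. Define $Z$ by (11) with this larger collection.

Every matrix $\Sigma'$ has its own decay function
$$a_{\Sigma'}(r)=\max_i\sum_{j:D(i,j)\ge r}|\Sigma'_{ij}|.$$
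Let $\hat\Sigma_{\rm ad}$ minimize
$$n\Lambda_n^2(a_{\Sigma'})+Z(\Sigma')$$
over $0\preceq\Sigma'\preceq I$, up to an additive error of one. A measurable choice exists: $Z$ is Lipschitz in $\Sigma'$ uniformly in the data, so a fixed finite set of candidates suffices.

### 3.2 Adaptivity

**Theorem 4.** *For every nonincreasing $a$,*
$$\sup_{\mathcal P(a)}\mathbb E\|\hat\Sigma_{\rm ad}-\Sigma\|^2\le C\tau^4\min\{1,\ \Lambda_n^2(a)+L/n\}.$$
*In particular, on any connected graph $\hat\Sigma_{\rm ad}$ is rate optimal over all the classes $\mathcal P(a)$ simultaneously.*

*Proof.* A pattern is a nonincreasing function of distance, so it is specified by $\log_2(2K)$ breakpoints. In general each breakpoint has at most $p^2$ possible positions.

For a graph metric, an edge of $G$ between points at distance $r$ makes a geodesic between them a clique of size $r+1$ in $G$. Lemma 5 below then forces $r\le K^2$, so each breakpoint has at most $K^2+1$ positions.

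In both cases there are at most $e^K$ patterns when $K\ge C_0L$. Hence $\mathbb EZ(\Sigma)\le2$ as before, and (12) holds for all $a$ at once, with $L$ in place of $\log p$.

Apply (12) to $\hat\Sigma_{\rm ad}$ and $\Sigma$ with the decay function $a_{\hat\Sigma_{\rm ad}}\vee a_\Sigma$. By Lemma 1(d) and the definition of the estimator,
$$\|\hat\Sigma_{\rm ad}-\Sigma\|^2\le C\tau^4\{\Lambda_n^2(a_\Sigma)+(L+Z(\Sigma))/n\}.$$
Take expectations, and use $a_\Sigma\le a$ and $\|\hat\Sigma_{\rm ad}-\Sigma\|\le1$. ∎

## 4 Examples

### 4.1 When the Volume Rate Is Optimal

**Theorem 5.** *Suppose that, for some $b\ge1$, one of the following holds for all $r>0$:*

*(i) $a(r)\le b\,a(2r)$;*

*(ii) every closed ball of radius $r$ has at least $N(r)/b$ points;*

*(iii) every closed ball of radius $2r$ is covered by $b$ closed balls of radius $r$.*

*Then $\mathcal M_n(a)\asymp\min\{1,\Psi_n(a)+n^{-1}\log p\}$, with constants depending only on $b$ and $\tau$. Under (iii), the same holds if (2) is replaced by the subgaussian condition $\mathbb Ee^{\langle v,X\rangle}\le e^{\tau^2\|v\|^2/2}$ for all $v$.*

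*Proof.* Let $r_*$ be the largest distance in $\mathcal T$ with $a^2(r_*)>\Psi_n$, or zero if there is none. Then $N(r_*)-1\le n\Psi_n$. Splitting $A$ at distance $r_*$ and using Lemma 1(b) and (c) gives $\Lambda_n^2\le4\Psi_n$, with no assumption on $D$ or $a$.

For the reverse bound take $\pi\equiv1$ and write $N=N(r)$. On a ball of radius $r$ with $N$ points, let all off-diagonal entries of $A$ equal $\min\{a(2r)/N,(nN)^{-1/2}\}$. This gives
$$\Lambda_n^2+1/n\ge c\min\{a^2(2r),N(r)/n\}.\tag{14}$$
Case (i) follows. So does case (iii), where $N(2r)\le bN(r)$.

In case (ii), set $A_{ij}=\min\{a(r)/N,(nN)^{-1/2}\}$ whenever $0<D(i,j)\le r$. Testing with the constant vector gives (14) with $a(r)$ in place of $a(2r)$. Theorem 1 now yields the first claim.

For subgaussian laws under (iii), only the upper bound needs proof, and the block argument of Cai and Yuan (2016) carries over. Choose a maximal set of centers at mutual distances greater than $r_*$, and assign each point to a nearest center. Each cell has at most $N(r_*)$ points. Keep the blocks of $S$ whose centers are within $3r_*$, and set the others to zero.

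The omitted entries are at distance greater than $r_*$, so the bias has norm at most $\Psi_n^{1/2}$. Each cell has at most $b^3$ partners, so the random error is at most $b^3$ times the largest block error. By a net argument and Bernstein's inequality, a block error exceeds $C(\sqrt\delta+\delta)$, where $\delta=(N(r_*)+s)/n$, with probability at most $2e^{-s}$. A union bound gives the stated rate when it is below one. Otherwise use the zero estimator. ∎

On the lattice $\prod_{l\le d}\{1,\dots,q_l\}$ with $d$ fixed and $q_1\le\dots\le q_d$, condition (iii) holds and $N(r)\asymp\prod_l\min(q_l,r+1)$. For $a(r)=Mr^{-\alpha}$ and for $a(r)=Me^{-\alpha_0r^\alpha}$, the order of $\Psi_n$ is respectively
$$\min_{0\le k\le d}\Big(\frac{q_1\cdots q_k}n\Big)^{2\alpha/(2\alpha+d-k)}\qquad\text{and}\qquad\frac1n\prod_{l\le d}\min\{q_l,(\log n)^{1/\alpha}\}.$$
These are the rates of Cai and Yuan (2016).

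By (i), the formula in terms of $\Psi_n$ holds for polynomial decay with constants free of $d$. By (ii), it holds for any decay on tori and Hamming cubes of any dimension, and on all finite Cayley graphs.

### 4.2 Exponential Decay on a Tree

**Theorem 6.** *For the complete binary tree of depth $h\ge\log_2n$ and $a(r)=2^{-\beta r}$ with $\beta>0$, the rate (5) holds with constants depending only on $\beta$ and $\tau$.*

*Proof.* By Theorem 1 it suffices to show $\Lambda_n^2\asymp\varphi_n$ for large $n$. Say that $(i,j)$ has type $(u,v)$ if the path from $i$ to $j$ takes $u$ steps up and then $v$ steps down. A row has at most $2^v$ entries of this type, and a column has at most $2^u$.

Let $(A,\pi)$ be admissible with $A\ge0$. Let $M_{U,v}$ be the part of $A\operatorname{diag}(\sqrt\pi)$ with types in $U\times\{v\}$. For any $s\ge1$,
$$\|M_{U,v}\|^2\le\min\Big\{\frac{|U|2^v}n,\ \ \sqrt{\frac{|U|s}n}\sum_{u\in U}2^{u/2-\beta(u+v)}+\frac{2|U|2^ve^{-s/2}}n\Big\}.\tag{15}$$
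The first bound is Lemma 1(c). That lemma also gives the last term, for the columns with $\log(e/\pi_j)>s$. For any other column, let $A_j^u$ be its part of type $(u,v)$. Since $\|A_j^u\|_1\le2^{u/2}\|A_j^u\|$, the Cauchy–Schwarz inequality gives
$$\Big(\sum_u\langle A_j^u,x\rangle\Big)^2\le\Big(\sum_u\|A_j^u\|\Big)\sum_u2^{u/2}\sum_iA^u_{ij}x_i^2.$$
The first factor is at most $\sqrt{|U|s/n}$. Multiplying by $\pi_j$, summing over $j$ and using the row constraints proves (15).

*The case $\beta\ne1/2$.* Choose an integer $k$ with $2^k\asymp n\varphi_n$. Let $(u',v')$ be the displacement of $(u,v)$ from $(k,k)$ if $\beta<1/2$, and from $(0,k)$ if $\beta>1/2$. With $U=\{u\}$ and $s=1+4(|u'|+|v'|)$, (15) becomes
$$\|M_{\{u\},v}\|^2\le C\varphi_n\Big(\sqrt s\,2^{\min\{v',\,(1/2-\beta)u'-\beta v'\}}+e^{-|u'|-|v'|}\Big).$$

If $\beta>1/2$, then $u'\ge0$. If $\beta<1/2$, we may assume $u'+v'\le0$, since by Lemma 1(b) the other entries have squared norm at most $2^{-4\beta k}\asymp\varphi_n$. On the relevant half-plane, the two linear forms in the minimum are both nonnegative only at the origin. Their minimum is therefore at most $-c(|u'|+|v'|)$. Summing the norms gives $\Lambda_n^2\le C\varphi_n$.

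For $\beta<1/2$, the matching lower bound is (14) with $r=k$. For $\beta>1/2$, take $\pi\equiv1$ and let $A$ have the entry $cn^{-1/2}$ in the row of the root and in each column of depth $k$.

*The case $\beta=1/2$.* Let $k$ be the largest integer with $2^{3k}\le kn$, so that $\varphi_n\asymp k2^k/n$. Entries at distance above $2k$ have squared norm at most $2^{-2k}\le C\varphi_n$. For the others take $U=\{0,\dots,2k\}$ in (15). Use the first bound for $v\le k$, and the second with $s=4(v-k)$ for $v>k$. This gives $\|M_{U,v}\|^2\le C\varphi_n2^{-|v-k|/4}$, and hence $\Lambda_n^2\le C\varphi_n$.

For the lower bound take $\pi\equiv1$, and set $A_{ij}=2^{-u/2}/(4\sqrt{kn})$ on the types $(u,k)$ with $1\le u\le k$. Row and column sums at distance $u+k$ are at most $a(u+k)/4$, and $n\|A_j\|^2\le1$. So the pair is admissible.

Let $x_i=2^{-l/2}$ at each vertex of depth $l\le2k$, and zero elsewhere. Then $\|x\|^2=2k+1$. A column $j$ of depth $l\in[k,2k]$ has exactly $2^{u-1}$ entries of type $(u,k)$, so
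$$\langle A_j,x\rangle=\tfrac18\sqrt{k/n}\;2^{(k-l)/2}.$$
Thus $\|A^{\mathsf T}x\|^2\ge(k+1)k2^k/(64n)$, and $\Lambda_n^2\ge c\varphi_n$. ∎

## 5 Discussions

The term $\Lambda_n^2(a)$ in Theorem 2 came from estimating $\Sigma x$ for one fixed, known unit vector $x$. So, up to constants and the term $n^{-1}\log p$, estimating the whole operator is no harder than estimating its hardest matrix–vector product.

Three questions remain open.

- Outside doubling spaces our upper bound uses (2). We do not know whether subgaussian one-dimensional marginals suffice.
- For metrics that are not graph distances, the adaptive bound has an extra factor $\log\log p$ on the term $n^{-1}\log p$. We do not know whether it is needed.
- The estimators use exponentially many tests, and we make no claim that the rate can be attained in polynomial time.

## 6 Proofs

### 6.1 Proof of Proposition 1

We describe $(x,y)$ to a receiver in rounds, one for each level. The number $\ell_w$ will be the length of the description up to round $w$. Several ingredients have precedents:

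- the use of description lengths is a form of generic chaining (Talagrand, 2014; Maurer, 2010);
- entries joining coordinates of very different sizes are bounded through row sums, as in Bilu and Linial (2006);
- a large set is located from a small random part of it, as in the container method of Kleitman and Winston (1982) and Maurey's sampling argument (Pisier, 1981).

Put $\eta=384/C_0$, so that $384\Lambda_n^2(a)/\varepsilon^2\le\eta$. Write $i\sim j$ for adjacency in $G$.

#### 6.1.1 Thresholds and orientation

**Lemma 4.** *Let $z$ have entries in $\mathcal D\cup\{0\}$. There are thresholds $\theta_{i,m}\in\mathcal D\cup\{0\}$, $m\ge1$, vanishing when $2^m\ge2K$, with the following property. Put $\theta_i(j)=\theta_{i,m(i,j)}$ and, for $t\in\mathcal D$,*
$$f(j,t)=\sum_{i\sim j:\ \theta_i(j)<t\le z_i}z_i^2,\qquad\kappa(j,t)=\frac{Kt^2}{f(j,t)}\in(0,\infty].$$
*Then*
$$\sum_{i,m}2^mz_i\theta_{i,m}\le\eta\|z\|^2,\qquad\sum_{j,t}t^2e^{-2\kappa(j,t)}\le\eta\|z\|^2.\tag{16}$$

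*Proof.* We build an admissible pair greedily. Each $(i,m)$ carries a load, initially zero, and is *open* while its load is below $2^m$. Each $j$ carries a value $s_j$, initially zero.

Visit the pairs $(j,t)$ in order of decreasing $t$. At $(j,t)$, let $O$ be the set of $i\sim j$ for which $z_i\ge t$ and $(i,m(i,j))$ is open. If $O$ is nonempty, put
$$F=\sum_{i\in O}z_i^2,\qquad v=(t/F)\,z\mathbf 1_O,\qquad\pi=e^{-Kt^2/F}.$$
Then $\langle v,z\rangle=t$, $\|v\|_1\le1$ and $K\|v\|^2=\log(1/\pi)$.

Accept the visit if $\pi t^2\ge2s_j$. In that case set $s_j=\pi t^2$, and add $\pi v_i$ to the load of $(i,m(i,j))$ for each $i\in O$. Let $\theta_{i,m}$ be the value of $t$ at which $(i,m)$ closes, or zero if it never closes.

For each $j$, take its last accepted visit and set $A_j=\varepsilon v/8$ and $\pi_j=\pi$. If there is none, set $A_j=0$ and $\pi_j=1$. Each column has $\ell_1$ norm at most $\varepsilon$ and is supported where $a(D)>\varepsilon$. All loads are at most $2^{m+1}$. By Lemma 1(a), the pair is admissible. The final values $s_j$ therefore satisfy
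$$\sum_js_j=\frac{64}{\varepsilon^2}\sum_j\pi_j\langle A_j,z\rangle^2\le\frac\eta6\|z\|^2.$$

A closed $(i,m)$ has received load at least $2^m$, all from visits with $t\ge\theta_{i,m}$. The accepted values at each $j$ at least double. Hence
$$\sum_{i,m}2^mz_i\theta_{i,m}\le\sum_{\rm accepted}\pi t\langle v,z\rangle\le2\sum_js_j.$$

If $\theta_i(j)<t$, then $(i,m(i,j))$ was open at the visit $(j,t)$. So $f(j,t)\le F$, and $t^2e^{-\kappa(j,t)}\le2s_j$ whether or not the visit was accepted. It follows that
$$\sum_tt^2e^{-2\kappa(j,t)}\le\sum_t\min\{t^2,4s_j^2/t^2\}\le6s_j.$$
This proves (16).

Finally, suppose some $i$ had $K$ neighbors with $2^{m(i,j)}\ge2K$. These satisfy $a(D(i,j))>\varepsilon K$. Placing $n^{-1/2}$ in those $K$ entries of row $i$, with $\pi\equiv1$, would give an admissible pair of value $\varepsilon>\Lambda_n(a)$. So there are fewer than $K$ such neighbors. Each adds at most $\sum_{t\le z_i}t/z_i\le2$ to a load of $i$. Thus $(i,m)$ never closes when $2^m\ge2K$. ∎

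**Lemma 5.** *Every nonempty $W\subseteq\mathcal T$ contains a vertex with at most $K^2$ neighbors in $W$.*

*Proof.* Let $W_0=W$. Given $W_k$, apply Lemma 4 to its indicator, and let $W_{k+1}$ be the set of $i\in W_k$ with some $\theta_{i,m}=1$. By (16), $|W_{k+1}|\le\eta|W_k|/2$. So at most $\log(ep)\le K$ of these sets are nonempty.

A vertex $j$ with at least $K$ neighbors in $W_k\setminus W_{k+1}$ has $\kappa(j,1)\le1$. By (16) there are at most $e^2\eta|W_k|$ such vertices. Over all $k$ their number is at most $2e^2\eta|W|<|W|$. Any other vertex of $W$ has the required property. ∎

Remove vertices of minimum degree from $G$ one at a time, breaking ties by a fixed rule. Let $H$ consist of the pairs $(i,j)$ with $i\sim j$ and $j$ removed first. View $H$ as a bipartite graph between a row copy $\mathcal I$ and a column copy $\mathcal J$ of $\mathcal T$. From now on, vertices and $\sim$ refer to this graph. By Lemma 5, *every vertex of $\mathcal J$ has at most $K^2$ neighbors.*

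Fix $x,y\in\mathcal X$. Let $z$ equal $|x|$ on $\mathcal I$ and $|y|$ on $\mathcal J$, so that $\|z\|^2\le2$. Take thresholds from Lemma 4 on each side. Passing from $G$ to $H$ only decreases $f$, so (16) continues to hold.

Discard each vertex $i$ with $\sum_m2^m\theta_{i,m}>z_i$ or $\kappa(i,z_i)<1$. By (16), the sum of $z_i^2$ over the discarded vertices is at most $17\eta$. Let $\mathcal B$ be the set of remaining vertices, and let $\mathcal B_w=\{i\in\mathcal B:z_i^2\ge w\}$.

For any vertex $j$ and any $W\subseteq\mathcal B$, put
$$g(j,t\mid W)=\sum_{i\in W:\ i\sim j,\ \theta_i(j)<t}z_i^2,\qquad\mu_w(j)=\sum_{t\in\mathcal D:\ t^2\ge w}e^{-2\kappa(j,t)}.$$
Geometric summation and (16) give
$$\sum_ww\sum_j\mu_w(j)\le1,\qquad\sum_ww|\mathcal B_w|\le\sum_w\sum_{i\in\mathcal B_w}\sqrt w\,z_i\le4.\tag{17}$$

For $t\in\mathcal D$ with $t^2\ge w$, we also have
$$\mu_w(j)\ge\exp\{-4Kt^2/g(j,t\mid\mathcal B_w)\}.\tag{18}$$
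Indeed, $\theta_i(j)<z_i$ for $i\in\mathcal B$, so
$$g:=g(j,t\mid\mathcal B_w)\le\sum_{t'\in\mathcal D:\ \sqrt w\le t'\le t}f(j,t').$$
The values $t'$ in this sum add up to at most $2t$. Hence one of them has $f(j,t')\ge gt'/(2t)$, and for it $\kappa(j,t')\le2Kt^2/g$.

#### 6.1.2 Cores

Let the *core* $\mathcal C_w$ be the largest set $W\subseteq\mathcal B_w$ such that every $j\in W$ satisfies
$$z_j^2\ge Kw\qquad\text{or}\qquad g(j,z_j\mid W)\ge Kw.\tag{19}$$
It exists because such sets are closed under unions. The cores grow as $w$ decreases, $\mathcal C_{4/K}$ is empty, and the core at the last level is $\mathcal B$. A vertex with $z_j^2\ge Kw$ is called *heavy* at level $w$.

Call an edge $ij$ within $\mathcal B$ *live* if $\theta_i(j)<z_j$ and $\theta_j(i)<z_i$. Let $E_w$ be the set of live edges contained in $\mathcal C_w$ but not in $\mathcal C_{4w}$. These sets partition the live edges. We claim that
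$$\sum_{ij\in E_w}z_i^2z_j^2\le4Kw\sum_{j\in\mathcal C_w\setminus\mathcal C_{4w}}z_j^2.\tag{20}$$

Suppose $\mathcal C_{4w}\subsetneq W\subseteq\mathcal C_w$. By maximality of $\mathcal C_{4w}$, some $j\in W\setminus\mathcal C_{4w}$ has $g(j,z_j\mid W)<4Kw$ or $z_j^2<4w$. In the second case $z_j^2=w$, since both are powers of 4. Then $z_i\ge z_j$ throughout $W$, and
$$g(j,z_j\mid W)\le f(j,z_j)\le Kz_j^2=Kw.$$
In either case, the live edges at $j$ within $W$ contribute at most $4Kwz_j^2$. Starting from $W=\mathcal C_w$ and removing such vertices one by one proves (20).

#### 6.1.3 The description

Each message will have a real length. Given the earlier messages, the sum of $e^{-\text{length}}$ over the possible next messages will be at most one. Apart from single bits, of length $\log2$, two kinds of message are used.

*Subsets.* Suppose the receiver knows a finite set with weights $\omega\le1$. A subset $F$ is sent with length $\sum\omega+\sum_F\log(1/\omega)$, where the first sum runs over the whole set. This is permitted because $\prod(1+\omega)\le e^{\sum\omega}$.

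*Labels.* The label of $i\in\mathcal B_w$ at level $w$ consists of its entry of $x$ or $y$ and those of its thresholds that are at least $\sqrt w$. If $z_i=2^b\sqrt w$, there are at most $2(b+1)^b$ such labels, because $\theta_{i,m}\le2^{-m}z_i$. A label, including $b$, can thus be sent with length at most $C2^b=Cz_i/\sqrt w$. The pattern and the labels of a set $W\subseteq\mathcal B_w$ determine $g(j,t\mid W)$ for all $t\ge\sqrt w$.

Let $\rho=K^{1/5}$, and let $\nu\ge1$ be an absolute constant chosen below. We take $C_0\ge10^{10}$, so that $\rho\ge100$.

The rounds run through the levels in decreasing order, each with fresh randomness. Round $w$ starts with a set $R\subseteq\mathcal C_{4w}$ of *revealed* vertices, which is empty in the first round. Put $U=\mathcal C_w\setminus R$. The level-$w$ labels of $R$ are sent first, and each vertex named below is followed by its label.

1. Select each $i\in U$ independently with probability $\min\{1,\nu z_i^2/(Kw)\}$. Send the selected set, using the weight $1/(2p)$ on all vertices. Add it to $R$ to form $R_1$.

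2. Let $\Gamma\subseteq\mathcal I$ be the set of neighbors of $R_1\cap\mathcal J$. Put $q_i=1/\rho$ if $i\notin R_1$ and $z_i^2\le\rho w$, and $q_i=1$ otherwise. Form $F$ by selecting each $i\in(\Gamma\cap\mathcal C_w)\setminus R_1$ independently with probability $q_i$. Send $F$, using the weight $K^{-2}$ on $\Gamma$.

3. For $j\in\mathcal J$ and $t\in\mathcal D$ with $t^2\ge w$, call $(j,t)$ a *candidate* if
$$\hat g(j,t):=\sum_{i\in R_1\cup F:\ i\sim j,\ \theta_i(j)<t}z_i^2/q_i\ \ge\ Kw/4.$$
Give each candidate the weight $e^{-401t^2/w}$. Send the set of candidates of the form $(j,z_j)$ with $j\in U\setminus R_1$. Add these vertices to $R_1$ to form $R_2$.

4. Repeat Step 3 on the side $\mathcal I$, now calling $(i,t)$ a candidate if $g(i,t\mid R_2)\ge Kw/4$. Add the vertices sent to $R_2$. The result is the revealed set for the next round.

5. For each newly revealed vertex, send one bit saying whether it lies outside $\mathcal C_{4w}$. If it does, call the vertex *punctual*.

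At every step, the receiver can compute the ground set and its weights from the pattern and the earlier messages.

#### 6.1.4 Most vertices are punctual

Probabilities within a round are conditional on the earlier rounds. Heavy vertices of $\mathcal C_w$ always belong to $R_1$. If $i\in\mathcal C_w\cap\mathcal I$ is not heavy, its neighbors in $\mathcal C_w$ have $\sum z_j^2\ge Kw$ by (19). Thus each $i\in\mathcal C_w\cap\mathcal I$ lies in $\Gamma\cup R_1$ with probability at least $1-e^{-\nu}$.

Let $j\in U\cap\mathcal J$ be non-heavy. Apply Markov's inequality to the part of $g(j,z_j\mid\mathcal C_w)$ that is missed. Except with probability $2e^{-\nu}$,
$$g_1:=g\big(j,z_j\mid\mathcal C_w\cap(\Gamma\cup R_1)\big)\ge\tfrac12g(j,z_j\mid\mathcal C_w)\ge Kw/2.$$
Given $R_1$, the variable $\hat g(j,z_j)$ has mean $g_1$ and variance at most $\rho^2wg_1$. By Chebyshev's inequality,
$$\mathbb P(j\notin R_2)\le\delta:=2e^{-\nu}+8\rho^2/K.$$
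The same use of Markov's inequality shows that a non-heavy $i\in U\cap\mathcal I$ has $g(i,z_i\mid R_2)\ge Kw/2$, except with probability $2\delta$.

So every vertex of $U$ is revealed in the round with probability at least $1-2\delta$. Choose $\nu$ and $C_0$ so large that $17\eta+12\delta\le2^{-11}$. Each vertex then belongs to $U$ in at most two rounds on average. Writing $U_w$ for the set $U$ of round $w$, we obtain
$$\mathbb E\sum_w\|z_{U_w}\|^2\le4,\qquad\mathbb E\sum_{i\in\mathcal B\text{ not punctual}}z_i^2\le4\delta.\tag{21}$$

#### 6.1.5 The description is short

We first show that in Steps 3 and 4,
$$\mathbb P\{(j,t)\text{ is a candidate}\}\,e^{-400t^2/w}\le\mu_w(j).\tag{22}$$
If $g(j,t\mid\mathcal B_w)\ge Kw/100$, this follows from (18). Suppose instead that $g(j,t\mid\mathcal B_w)<Kw/100$. Then $(j,t)$ cannot be a candidate in Step 4.

In Step 3, let $Y$ be the part of $\hat g(j,t)$ coming from vertices with $q_i=1/\rho$. For $(j,t)$ to be a candidate we need $Y\ge Kw/5$. Given $R_1$, the variable $Y$ is a sum of independent terms in $[0,\rho^2w]$, with mean at most $Kw/100$. Chernoff's inequality gives
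$$\mathbb P(Y\ge Kw/5)\le(e/20)^{K/(5\rho^2)}\le e^{-\rho^3/5}.$$

If this event can occur at all, the neighbors $i\in\mathcal B_w$ of $j$ with $z_i^2\le\rho w$ have $\sum z_i^2\ge Kw/(5\rho)$. Let $t_*$ be their largest magnitude. They all count in $g(j,t_*\mid\mathcal B_w)$, because $\theta_i(j)<z_i\le t_*$. So (18) gives $\mu_w(j)\ge e^{-20\rho^2}\ge e^{-\rho^3/5}$. This proves (22).

We can now bound $w$ times the expected length of each part of round $w$.

- Labels and Step 5 contribute at most $C\sum_{i\in\mathcal B_w}\sqrt w\,z_i$.
- Step 1 contributes at most $w+\nu\|z_U\|^2$, because $\log(2p)\le K$.
- In Step 2, $|\Gamma|\le K^2|\mathcal B_w|$, and $wq_i\le z_i^2/\rho$ for $i\in\mathcal C_w\setminus R_1$. The contribution is at most $w|\mathcal B_w|+(2\log K/\rho)\|z_U\|^2$.
- In Steps 3 and 4, (22) and $\sum_{t^2\ge w}e^{-t^2/w}\le1$ bound the expected total weight by $\sum_j\mu_w(j)$. The contribution is at most $w\sum_j\mu_w(j)+401\|z_U\|^2$.

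Let $L_w$ be the total length of all rounds up to and including round $w$. Since the levels are geometric, (17) and (21) give $\mathbb E\sum_wwL_w\le C$.

By Markov's inequality, there is an outcome for which $\sum_wwL_w\le3C$ and the non-punctual vertices of $\mathcal B$ have $\sum z_i^2\le12\delta$. Fix such an outcome.

#### 6.1.6 Completion of the proof

Let $x',y'$ be the restrictions of $x,y$ to the punctual vertices. Then
$$\|x-x'\|+\|y-y'\|\le\{2(17\eta+12\delta)\}^{1/2}\le1/32.$$
Let $Q_w$ have the entry $x_iy_j$ on each edge of $E_w$ with both ends punctual, and zero elsewhere.

A punctual vertex is revealed in the round in which it enters the core. After round $w$, the receiver therefore knows the punctual vertices of $\mathcal C_w$ and of $\mathcal C_{4w}$, together with their labels. This determines $Q_w$.

Let $\mathcal Q_w$ be the set of all matrices obtained in this way, over all $x$, $y$, outcomes, and decay functions with the given pattern for which $K$ is suitable. Let $\ell_w(Q)$ be the least length of a sequence of messages, through round $w$, that produces $Q$. Then $\sum_Qe^{-\ell_w(Q)}\le1$ and $\ell_w(Q_w)\le L_w$. This gives the second bound in (9), and (20) gives the first.

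The difference in (10) is a sum of terms $x_iy_j\Delta_{ij}$ over edges within $\mathcal B$ that are not live. Each such edge has an end $i$ whose other end $j$ satisfies $z_j\le\theta_i(j)$. By Lemma 1(a) and the symmetry of $\Delta$, the difference is at most
$$\sum_{i\in\mathcal B}z_i\sum_m\theta_{i,m}\cdot2\varepsilon2^m\le2\varepsilon\|z\|^2\le4\varepsilon.\qquad\blacksquare$$

### 6.2 Proof of Auxiliary Results

#### 6.2.1 Proof of Lemma 1

(a) For the first claim, apply the definition of $V_i(a)$ at the smallest distance $D(i,j)$ with $m(i,j)\le m$. For the converse, a finite shell that contains a pair with $D(i,j)\ge r$ has $\varepsilon2^m<2a(r)$. These bounds sum to at most $4a(r)$.

(b) For a unit vector $x$,
$$\|M^{\mathsf T}x\|^2=\sum_j\pi_j\langle A_j,x\rangle^2\le\sum_j\pi_j\|A_j\|_1\sum_i|A_{ij}|x_i^2\le a^2(r).$$

(c) Use instead $\langle A_j,x\rangle^2\le\|A_j\|^2\sum_{i:A_{ij}\ne0}x_i^2$.

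(d) Monotonicity is clear. Given $v\in V_i(a\vee a')$, keep only the entries at distances where $a\ge a'$. Their tail sum from $r$ is at most $(a\vee a')(r')=a(r')\le a(r)$, where $r'$ is the first such distance that is at least $r$. This part of $v$ therefore lies in $V_i(a)$. Similarly, the rest lies in $V_i(a')$. Split $A$ in this way and apply the triangle inequality. ∎

#### 6.2.2 Proof of Lemma 2

Let $\Omega=\{dP_1/dP_0>e^2/\pi\}$, so that $P_0(\Omega)\le\pi e^{-2}$. The data processing inequality gives
$$P_1(\Omega)\le\frac{\mathcal K(P_1|P_0)+\log2}{\log(e^2/\pi)}\le\frac23.$$
Outside $\Omega$ we have $dP_0\ge\pi e^{-2}dP_1$. The left side of the claim is thus at least
$$\frac\pi{2e^2}\int_{\Omega^c}\{\phi^2+(\phi-b)^2\}\,dP_1\ge\frac{\pi b^2}{12e^2}\ge\frac{\pi b^2}{100}.\qquad\blacksquare$$

#### 6.2.3 Proof of Lemma 3

The moduli of the deleted eigenvalues sum to at most $\tau\|Q\|_{\rm F}^2/(nu)$. Since $\|\Sigma\|\le1$, this also bounds $|\langle Q-Q^{[u]},\Sigma\rangle|$. Applying (2) with $M=\pm Q^{[u]}/(nu)$ to each observation gives
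$$\mathbb E\exp\{\pm\langle Q^{[u]},S-\Sigma\rangle/u\}\le\exp\{\tau^2\|Q\|_{\rm F}^2/(nu^2)\}.$$
Markov's inequality completes the proof. ∎
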